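\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A short proof of the dynamic program for communication\\ and control in a two-agent MDP problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sudhakara, Kartik, Jain and Nayyar studied two agents that control independent finite Markov subsystems over a finite horizon, share a cost, and may pay at any time to exchange their current states. They showed that a dynamic program over pairs of beliefs yields jointly optimal communication and control strategies. We prove this theorem by a single backward induction, with optimality among all history-dependent strategies. The induction splits off the first decision of an arbitrary strategy. At that point the only extra private information is one previous state, and an averaging argument removes it. The proof needs no conditional independence lemma for trajectories, no agent-by-agent reduction, no coordinator equivalence theorem and no MDP or POMDP theory. The same induction handles independent erasures with public communication decisions, state-dependent communication costs, and constraints on the timing and number of communications.
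\end{abstract}

\section{Introduction}

When the members of a team see different things, each of them may in principle need its whole history in order to act well. If they can also pay to communicate, then what they know depends on the strategies being designed, and even silence carries information. A dynamic program for such a team has to be justified against this very large class of strategies.

\citet{skjn21} obtained such a program for two agents with independent local dynamics, a coupled cost, and a costly option to exchange current states. Their main result is their Theorem~1, read together with their Proposition~1 and Lemma~2. It says that a recursion over pairs of local beliefs produces strategies that are optimal in the original problem. This paper gives a simpler proof of that result.

\textbf{Contributions} (i) We prove the theorem, for a finite horizon and finite state and action sets, from one averaging lemma and a one-step use of Bayes' rule. No outside result is invoked. (ii) We obtain the reduction of private information and the solution of the coordinator's problem as corollaries, where earlier they were steps of the proof. (iii) We adapt the induction to the erasure, state-dependent cost and constrained models of the same paper. The model and the dynamic program belong to Sudhakara et al. Our contribution is the proof.

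\textbf{Related Work} The proof of \citet{skjn21} has five parts.\footnote{All numbering and comparisons refer to the arXiv version. We have not consulted the text of the journal version \citep{skjn24}.} A forward induction shows that the agents' trajectories are conditionally independent given the common information, under arbitrary strategies. Next, one agent's problem against a fixed partner is shown to be an MDP, so that its private past can be dropped. The reduced problem is then handed to a fictitious coordinator by a theorem of \citet{nmt13}. The coordinator's belief updates are computed. Finally, POMDP theory supplies the dynamic program. Of these five parts we keep only the belief update, and we need it for one step only.

The same route was taken by \citet{mahajan13} for control sharing and later by \citet{ksjn22} for a version with an adversary. General theories that justify discarding private information include sufficient private information \citep{tot18} and unilaterally sufficient information \citep{tst24}. To use them one must check conditions on histories and then appeal to a general theorem. For transition-independent Dec-MDPs without communication, \citet{gz04} and \citet{dad12} prove that local Markov policies are optimal. The latter authors then derive a dynamic program over state distributions, again as a second step. Costly communication in multi-agent MDPs was studied by \citet{xlz00} and \citet{gz04}.

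Our ingredients are classical. The plans of Section~\ref{sec:prelim} are the policy trees of Dec-POMDP planning \citep{hbz04}. Lemma~\ref{lem:avg} is a two-agent form of the principle of irrelevant information of \citet{blackwell64}. We prove it by the familiar argument that randomization cannot help a team (see \citealp{ys17}). Reducing a long horizon to a short lemma of this kind goes back at least to \citet{wits79}. The fact that silence preserves independence is the rectangle property of communication protocols \citep{kn97}. The simplification comes from applying Blackwell's principle to an entire continuation plan, immediately after the first decision. Private histories then never accumulate in the argument, and one induction both discards them and establishes the Bellman equation.

\textbf{Notation} Superscripts index agents, and a symbol without an agent index stands for a pair, as in $x=(x^1,x^2)$. Pairs of maps act coordinatewise, so $\sigma(x)=(\sigma^1(x^1),\sigma^2(x^2))$. For a pair of distributions $\pi=(\pi^1,\pi^2)$ we put $\pi(x)=\pi^1(x^1)\pi^2(x^2)$. We write $X\sim\pi$ when $X^1$ and $X^2$ are \emph{independent} with laws $\pi^1$ and $\pi^2$. The pair of point masses at $x^1$ and $x^2$ is $\delta_x$. For $m\in\{0,1\}^2$ we write $\max m=\max(m^1,m^2)$. Terms of probability zero are omitted from all sums.

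\section{Problem Formulation}\label{sec:model}

We recall the model of \citet{skjn21}. Agent $i\in\{1,2\}$ has a finite state set $\mathcal X^i$ and a finite action set $\mathcal U^i$. Its state follows
\begin{equation}
X^i_{t+1}=k^i_t(X^i_t,U^i_t,W^i_t).
\end{equation}
The two initial states and all the disturbances $W^i_t$ are mutually independent. Let $\pi_1$ be the pair of initial laws.

At time $t$, each agent first announces a bit $M^i_t$, where $1$ requests an exchange. Both agents then see the \emph{outcome} $O_t=(M_t,Z_t)$, where
\begin{equation}\label{eq:z}
Z_t=\begin{cases}X_t&\text{if }\max M_t=1,\\ \phi&\text{if }\max M_t=0.\end{cases}
\end{equation}
Outcomes lie in $\mathcal O=\{0,1\}^2\times\big((\mathcal X^1\times\mathcal X^2)\cup\{\phi\}\big)$. The agents choose their controls after seeing $O_t$.

\textbf{Information structure and decision strategies:} Each agent observes its own state and has perfect recall. A \emph{strategy} consists of arbitrary functions $f^i_t,g^i_t$, used as
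\begin{equation}\label{eq:strat}
M^i_t=f^i_t(X^i_{1:t},U^i_{1:t-1},O_{1:t-1}),\qquad
U^i_t=g^i_t(X^i_{1:t},U^i_{1:t-1},O_{1:t}).
\end{equation}
We call the communication decision \emph{stage $t$} and the control decision \emph{stage $t^+$}. The letter $s$ ranges over the stages $1,1^+,\dots,T,T^+$ and a terminal stage $T+1$. The common information is $C_t=O_{1:t-1}$ at stage $t$ and $C_{t^+}=O_{1:t}$ at stage $t^+$.

\textbf{Strategy optimization problem:} Given real cost functions $c_t$ and a communication cost $\rho$, minimize
\begin{equation}\label{eq:cost}
\E\sum_{t=1}^T\big[c_t(X_t,U_t)+\rho\max M_t\big]
\end{equation}
over all strategies of the form \eqref{eq:strat}.

\section{Preliminary Results}\label{sec:prelim}

We first write strategies as decision trees, so that the first decision can be separated from the rest. A \emph{plan} for agent $i$ gives its present decision and, for each thing it may observe next, a plan from the next stage. A \emph{policy from stage $s$} is a map $\sigma^i$ from $\mathcal X^i$ to plans from stage $s$. Explicitly:
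\begin{enumerate}
\item From stage $T+1$ there is only the empty plan.
\item A plan from stage $t^+$ is a pair $a^i=(u^i,\tau^i)$, where $u^i\in\mathcal U^i$ and $\tau^i$ is a policy from stage $t+1$.
\item A plan from stage $t$ is a pair $a^i=(m^i,b^i)$, where $m^i\in\{0,1\}$ and $b^i$ maps $\mathcal O$ to plans from stage $t^+$.
\end{enumerate}
All these sets are finite. Let $J_s(x,a)$ be the expected cost from stage $s$ onward when the current states are $x$ and the agents follow the plans $a$. Since $W_t$ is independent of everything before it, we have $J_{T+1}=0$ and
\begin{align}
J_{t^+}(x,a)&=c_t(x,u)+\E\,J_{t+1}(Y,\tau(Y)), &&Y^i=k^i_t(x^i,u^i,W^i_t),\label{eq:Jc}\\
J_t(x,a)&=\rho\max m+J_{t^+}\big(x,(b^1(o),b^2(o))\big), &&o=(m,z),\label{eq:Jm}
\end{align}
with $z$ given by \eqref{eq:z}. The cost of a pair of policies $\sigma$ from stage $s$, started with laws $\pi$, is
\[
L_s(\pi,\sigma)=\E\,J_s(X,\sigma(X)),\qquad X\sim\pi.
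\]

This is only a change of notation. Agent $i$ observes the sequence $X^i_1,O_1,X^i_2,O_2,\dots$, and its own past controls can be eliminated from \eqref{eq:strat} by substitution. A strategy therefore attaches a decision to each initial segment of this sequence, which is exactly what a policy from stage~$1$ does. Conversely, every such policy is of the form \eqref{eq:strat}. Hence minimizing \eqref{eq:cost} is the same as minimizing $L_1(\pi_1,\sigma)$ over $\sigma$.

The next lemma involves neither time nor dynamics.

\begin{lemma}[Averaging]\label{lem:avg}
Let $Y^1,A^1,Y^2,A^2$ take values in finite sets, with $(Y^1,A^1)$ independent of $(Y^2,A^2)$. For every real function $F$ there are maps $\sigma^1,\sigma^2$ such that
\[
\E\,F(Y,A)\ \ge\ \E\,F(Y,\sigma(Y)).
\]
\end{lemma}

\begin{proof}
For each $i$ and $y^i$, draw $\Sigma^i(y^i)$ from the law of $A^i$ given $Y^i=y^i$ (use any fixed value if this event is null). Make the draws independent of each other and of $Y$. Then
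\[
P(Y=y,\ \Sigma(Y)=a)=\prod_{i=1}^2P(Y^i=y^i,\ A^i=a^i)=P(Y=y,\ A=a).
\]
Hence $\E F(Y,A)=\sum_\sigma P(\Sigma=\sigma)\,\E F(Y,\sigma(Y))$, and some $\sigma$ does no worse than this average.
\end{proof}

\section{The Dynamic Program and Its Proof}\label{sec:dp}

A \emph{prescription} for agent $i$ is a map $\gamma^i:\mathcal X^i\to\{0,1\}$ at a communication stage, or a map $\lambda^i:\mathcal X^i\to\mathcal U^i$ at a control stage.

\textbf{One-step updates:} For a pair of laws $\pi$ and pairs of prescriptions $\lambda$ and $\gamma$, define
\[
\beta^i_t(\pi,\lambda)(y^i)=\sum_{x^i}\pi^i(x^i)\,P\big(k^i_t(x^i,\lambda^i(x^i),W^i_t)=y^i\big)
\]
and
\begin{align*}
P(\phi\mid\pi,\gamma)&=\pi^1(\gamma^1=0)\,\pi^2(\gamma^2=0), &
\eta^i(\pi,\gamma,\phi)&=\pi^i(\,\cdot\mid\gamma^i=0),\\
P(x\mid\pi,\gamma)&=\pi(x)\max\gamma(x), &
\eta(\pi,\gamma,x)&=\delta_x.
\end{align*}
If $P(\phi\mid\pi,\gamma)=0$, set $\eta(\pi,\gamma,\phi)=\pi$ instead.

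\begin{lemma}\label{lem:step}
Let $X\sim\pi$ be independent of $W_t$.
\begin{enumerate}
\item[(a)] If $Y^i=k^i_t(X^i,\lambda^i(X^i),W^i_t)$ for $i=1,2$, then $Y\sim\beta_t(\pi,\lambda)$.
\item[(b)] If $M=\gamma(X)$ and $Z$ is given by \eqref{eq:z}, then $Z$ has law $P(\cdot\mid\pi,\gamma)$ and determines $O=(M,Z)$. Given a value $Z=z$ of positive probability, $X\sim\eta(\pi,\gamma,z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $Y^i$ has law $\beta^i_t(\pi,\lambda)$ and is a function of $(X^i,W^i_t)$. These two pairs are independent. In (b), the event $Z=x$ equals $\{X=x\}$ if $\max\gamma(x)=1$, in which case $M=\gamma(x)$, and is empty otherwise. The event $Z=\phi$ equals $\{\gamma^1(X^1)=0\}\cap\{\gamma^2(X^2)=0\}$, and on it $M=(0,0)$. Conditioning a product law on a product set conditions each factor separately.
\end{proof}

\textbf{Dynamic program:} Put $V_{T+1}=0$. For $t=T,\dots,1$, put
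\begin{align}
V_{t^+}(\pi)&=\min_\lambda\Big[\sum_x\pi(x)\,c_t(x,\lambda(x))+V_{t+1}(\beta_t(\pi,\lambda))\Big],\label{eq:Vc}\\
V_t(\pi)&=\min_\gamma\Big[\rho\sum_x\pi(x)\max\gamma(x)+\sum_zP(z\mid\pi,\gamma)\,V_{t^+}(\eta(\pi,\gamma,z))\Big].\label{eq:Vm}
\end{align}
This is the recursion in Theorem~1 of \citet{skjn21}, with the terms $z=\phi$ and $z=x$ collected in one sum.

Fix any minimizer for each stage and each $\pi$. The \emph{greedy policies} $\sigma^*_{s,\pi}$ start at stage $s$ with $\Pi_s=\pi$. At each stage the agents take the minimizer for the current $\Pi$ and apply it to their current local states. They then update
\begin{equation}\label{eq:filter}
\Pi_{t^+}=\eta(\Pi_t,\gamma,Z_t),\qquad \Pi_{t+1}=\beta_t(\Pi_{t^+},\lambda).
\end{equation}
Each agent can compute $\Pi$ from the outcomes alone, so these are policies in the sense of Section~\ref{sec:prelim}.

\begin{theorem}[Sudhakara, Kartik, Jain and Nayyar]\label{thm:main}
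In the model of Section~\ref{sec:model}, for every stage $s$, every pair of laws $\pi$ and every pair of policies $\sigma$ from stage $s$,
\[
L_s(\pi,\sigma)\ \ge\ V_s(\pi),\qquad\text{with equality for }\sigma=\sigma^*_{s,\pi}.
\]
In particular, the minimum of \eqref{eq:cost} over all strategies \eqref{eq:strat} is $V_1(\pi_1)$. It is attained by using the minimizing prescriptions at every stage.
\end{theorem}

\begin{proof}
We use backward induction on $s$, for all $\pi$ at once. At $s=T+1$ both sides are zero. In the two steps below, let $X\sim\pi$.

\emph{Control stage $t^+$.} Write $\sigma^i(x^i)=(\lambda^i(x^i),\tau^i_{x^i})$. The first component is a prescription. The second is a policy from stage $t+1$, which may depend on the old state $x^i$. Agent $i$'s next state and next plan are
\[
Y^i=k^i_t(X^i,\lambda^i(X^i),W^i_t),\qquad A^i=\tau^i_{X^i}(Y^i).
\]
By \eqref{eq:Jc},
\begin{equation}\label{eq:splitc}
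L_{t^+}(\pi,\sigma)=\E\,c_t(X,\lambda(X))+\E\,J_{t+1}(Y,A).
\end{equation}
The pair $(Y^i,A^i)$ is a function of $(X^i,W^i_t)$, so the two agents' pairs are independent. Lemma~\ref{lem:avg} gives maps $\hat\sigma^i$ from states to plans, that is, policies from stage $t+1$, such that
\begin{equation}\label{eq:key}
\E\,J_{t+1}(Y,A)\ \ge\ \E\,J_{t+1}(Y,\hat\sigma(Y))\ =\ L_{t+1}(\beta_t(\pi,\lambda),\hat\sigma)\ \ge\ V_{t+1}(\beta_t(\pi,\lambda)).
\end{equation}
The equality is Lemma~\ref{lem:step}(a), and the last inequality is the induction hypothesis. So \eqref{eq:splitc} is at least the bracket in \eqref{eq:Vc}, which is at least $V_{t^+}(\pi)$. For the greedy policies, $\lambda$ is a minimizer and $A=\sigma^*_{t+1,\beta_t(\pi,\lambda)}(Y)$. By induction the last term of \eqref{eq:splitc} is then $V_{t+1}(\beta_t(\pi,\lambda))$, and equality holds.

\emph{Communication stage $t$.} Write $\sigma^i(x^i)=(\gamma^i(x^i),b^i_{x^i})$. For each outcome $o$, the map $\sigma^i_o:x^i\mapsto b^i_{x^i}(o)$ is a policy from stage $t^+$. By \eqref{eq:Jm},
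\begin{equation}\label{eq:splitm}
L_t(\pi,\sigma)=\E[\rho\max\gamma(X)]+\sum_oP(O=o)\,\E\big[J_{t^+}(X,\sigma_o(X))\mid O=o\big].
\end{equation}
By Lemma~\ref{lem:step}(b), the sum has one term $o=(m,z)$ for each $z$ of positive probability. Its weight is $P(z\mid\pi,\gamma)$, and its conditional expectation is
\[
L_{t^+}(\eta(\pi,\gamma,z),\sigma_o)\ \ge\ V_{t^+}(\eta(\pi,\gamma,z))
\]
by the induction hypothesis. So \eqref{eq:splitm} is at least the bracket in \eqref{eq:Vm}, which is at least $V_t(\pi)$. For the greedy policies, $\gamma$ is a minimizer and $\sigma_o=\sigma^*_{t^+,\eta(\pi,\gamma,z)}$, so equality holds by induction.

The last assertion is the case $s=1$, $\pi=\pi_1$.
\end{proof}

The theorem can also be read in the language of the common information approach. A \emph{coordinator strategy} chooses the pair of prescriptions at each stage $s$ as a function of $C_s$.

\begin{corollary}\label{cor:coord}
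\begin{enumerate}
\item[(a)] Strategies of the form $M^i_t=\bar f^i_t(X^i_t,C_t)$, $U^i_t=\bar g^i_t(X^i_t,C_{t^+})$ attain the minimum of \eqref{eq:cost}.
\item[(b)] Fix any coordinator strategy, and compute $\Pi$ from $\Pi_1=\pi_1$ by \eqref{eq:filter}, using its prescriptions. Given any value of $C_s$ of positive probability, the current states are independent with laws $\Pi_s$. The coordinator's least expected remaining cost is then $V_s(\Pi_s)$, and the minimizing prescriptions attain it.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:coord}.
\end{proof}

\begin{remark}
Finiteness is implicit in \citet{skjn21}. The proof of Theorem~\ref{thm:main} also works for countable state and action sets, provided the costs are bounded and the minima in \eqref{eq:Vc}--\eqref{eq:Vm} are attained. Indeed, $A^i$ is a function of $(X^i,Y^i)$ and so takes countably many values. The average over $\sigma$ in Lemma~\ref{lem:avg} becomes the expectation of a bounded random variable, and some realization is again at most the mean.
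\end{remark}

\section{Generalized Communication Models}\label{sec:gen}

\paragraph{Erasures and state-dependent cost}
Suppose that a requested exchange fails with probability $p_e$, independently of everything else, in which case $Z_t=\phi$. Both agents still see $M_t$. Suppose also that an attempted exchange costs $\rho(X_t)$ in place of $\rho$. Taking $\rho$ constant, or taking $p_e=0$, gives the two models in Section~5 of \citet{skjn21}.

Let $q(0,0)=1$, and let $q(m)=p_e$ for $m\ne(0,0)$. Define
\begin{align*}
P((m,\phi)\mid\pi,\gamma)&=q(m)\prod_{i=1}^2\pi^i(\gamma^i=m^i), &
\eta^i(\pi,\gamma,(m,\phi))&=\pi^i(\,\cdot\mid\gamma^i=m^i),\\
P((m,x)\mid\pi,\gamma)&=(1-q(m))\,\ind[\gamma(x)=m]\,\pi(x), &
\eta(\pi,\gamma,(m,x))&=\delta_x.
\end{align*}
On outcomes of probability zero, set $\eta=\pi$ instead.

\begin{theorem}\label{thm:erasure}
Theorem~\ref{thm:main} holds for this model when the greedy policies use the update $\Pi_{t^+}=\eta(\Pi_t,\gamma,O_t)$ and \eqref{eq:Vm} is replaced by
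\begin{equation}\label{eq:Ve}
V_t(\pi)=\min_\gamma\Big[\sum_x\pi(x)\rho(x)\max\gamma(x)+\sum_oP(o\mid\pi,\gamma)\,V_{t^+}(\eta(\pi,\gamma,o))\Big].
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:erasure}.
\end{proof}

\begin{remark}
Theorem~2 of \citet{skjn21} displays a single term for $Z_t=\phi$, although the update derived in their Appendix~D depends on $M_t$ as well. Equation \eqref{eq:Ve} keeps these outcomes apart, because the agents can tell a failed request from silence.
\end{remark}

\section{Agents with Communication Constraints}\label{sec:con}

Return to the model of Section~\ref{sec:model}. We now require the gap between exchanges to lie between $s_{\min}$ and $s_{\max}$, and allow at most $N$ exchanges. As in Section~6 of \citet{skjn21}, this is expressed through two counters $r=(r^a,r^b)$, which record the time since the last exchange and the number of exchanges so far. They start at a given value $r_1$ and change after each communication stage to
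\[
h(r,\phi)=(r^a+1,\,r^b),\qquad h(r,x)=(0,\,r^b+1).
\]
An exchange is forbidden if $r^a<s_{\min}$ or $r^b\ge N$. Silence is forbidden if $r^a\ge s_{\max}$. A strategy is \emph{feasible} if, with probability one, nothing forbidden occurs. Let $\ell(r,z)=+\infty$ if $z$ is forbidden at $r$, and $\ell(r,z)=0$ otherwise.

\begin{theorem}\label{thm:con}
Put $V_{T+1}=0$ and, for $t=T,\dots,1$,
\begin{align*}
V_{t^+}(\pi,r)&=\min_\lambda\Big[\sum_x\pi(x)\,c_t(x,\lambda(x))+V_{t+1}(\beta_t(\pi,\lambda),r)\Big],\\
V_t(\pi,r)&=\min_\gamma\Big[\rho\sum_x\pi(x)\max\gamma(x)\\
&\qquad\qquad+\sum_zP(z\mid\pi,\gamma)\big\{\ell(r,z)+V_{t^+}(\eta(\pi,\gamma,z),h(r,z))\big\}\Big].
\end{align*}
A feasible strategy exists if and only if $V_1(\pi_1,r_1)<\infty$. In that case $V_1(\pi_1,r_1)$ is the minimum of \eqref{eq:cost} over feasible strategies, and the minimizing prescriptions give a feasible strategy that attains it.
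\end{theorem}

\begin{proof}
See Appendix~\ref{app:con}.
\end{proof}

\begin{remark}
If an exchange is forbidden, every $\gamma$ of finite value gives $Z=\phi$ almost surely, so one may take $\gamma^1=\gamma^2\equiv0$. If silence is forbidden, every $\gamma$ of finite value gives $Z=X$ almost surely, so one may take $\gamma^1=\gamma^2\equiv1$. These are the forced prescriptions in Theorem~3 of \citet{skjn21}. When both are forbidden, as at $r=(s_{\max},N)$, their printed recursion continues in silence. Ours assigns the value $+\infty$, which enforces the maximum gap.
\end{remark}

\section{Conclusion}

For two agents with independent finite subsystems and a finite horizon, the dynamic program of Sudhakara et al.\ follows from an analysis of the first decision. That decision is automatically a prescription. A communication step leaves a problem of the same kind. A control step leaves a problem of the same kind together with one old state per agent, which averaging removes. The reduction of private information and the coordinator's optimal strategy are consequences of this one induction.

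\begin{thebibliography}{99}

\bibitem[Blackwell(1964)]{blackwell64}
D.~Blackwell. Memoryless strategies in finite-stage dynamic programming. \emph{Annals of Mathematical Statistics}, 35:863--865, 1964.

\bibitem[Dibangoye et~al.(2012)]{dad12}
J.~S. Dibangoye, C.~Amato, and A.~Doniec. Scaling up decentralized MDPs through heuristic search. In \emph{UAI}, 2012. arXiv:1210.4865.

\bibitem[Goldman and Zilberstein(2004)]{gz04}
C.~V. Goldman and S.~Zilberstein. Decentralized control of cooperative systems: Categorization and complexity analysis. \emph{Journal of Artificial Intelligence Research}, 22:143--174, 2004.

\bibitem[Hansen et~al.(2004)]{hbz04}
E.~A. Hansen, D.~S. Bernstein, and S.~Zilberstein. Dynamic programming for partially observable stochastic games. In \emph{AAAI}, 2004.

\bibitem[Kartik et~al.(2022)]{ksjn22}
D.~Kartik, S.~Sudhakara, R.~Jain, and A.~Nayyar. Optimal communication and control strategies for a multi-agent system in the presence of an adversary. arXiv:2209.03888, 2022.

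\bibitem[Kushilevitz and Nisan(1997)]{kn97}
E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem[Mahajan(2013)]{mahajan13}
A.~Mahajan. Optimal decentralized control of coupled subsystems with control sharing. \emph{IEEE Transactions on Automatic Control}, 58(9):2377--2382, 2013.

\bibitem[Nayyar et~al.(2013)]{nmt13}
A.~Nayyar, A.~Mahajan, and D.~Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. \emph{IEEE Transactions on Automatic Control}, 58(7):1644--1658, 2013.

\bibitem[Sudhakara et~al.(2021)]{skjn21}
S.~Sudhakara, D.~Kartik, R.~Jain, and A.~Nayyar. Optimal communication and control strategies in a multi-agent MDP problem. arXiv:2104.10923, 2021.

\bibitem[Sudhakara et~al.(2024)]{skjn24}
S.~Sudhakara, D.~Kartik, R.~Jain, and A.~Nayyar. Optimal communication and control strategies in a cooperative multiagent MDP problem. \emph{IEEE Transactions on Automatic Control}, pages 6959--6966, 2024. doi:10.1109/TAC.2024.3386454.

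\bibitem[Tang et~al.(2024)]{tst24}
D.~Tang, V.~Subramanian, and D.~Teneketzis. Information compression in dynamic games. arXiv:2407.12318, 2024.

\bibitem[Tavafoghi et~al.(2018)]{tot18}
H.~Tavafoghi, Y.~Ouyang, and D.~Teneketzis. A unified approach to dynamic decision problems with asymmetric information, Part I: Non-strategic agents. arXiv:1812.01130, 2018.

\bibitem[Witsenhausen(1979)]{wits79}
H.~S. Witsenhausen. On the structure of real-time source coders. \emph{Bell System Technical Journal}, 58(6):1437--1451, 1979.

\bibitem[Xuan et~al.(2000)]{xlz00}
P.~Xuan, V.~Lesser, and S.~Zilberstein. Communication in multi-agent Markov decision processes. Technical Report 2000-01, University of Massachusetts Amherst, 2000.

\bibitem[Y\"uksel and Saldi(2016)]{ys17}
S.~Y\"uksel and N.~Saldi. Convex analysis in decentralized stochastic control, strategic measures and optimal solutions. arXiv:1609.07685, 2016.

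\end{thebibliography}

\appendix

\section{Proof of Corollary \ref{cor:coord}}\label{app:coord}

(a) The greedy strategy has this form, because $\Pi_s$ is a function of $C_s$.

(b) The claim about the conditional law holds at stage $1$. Given $C_t$, the prescriptions $\gamma$ are fixed, so Lemma~\ref{lem:step}(b) carries the claim to $C_{t^+}=(C_t,O_t)$. Given $C_{t^+}$, the prescriptions $\lambda$ are fixed, and $W_t$ is independent of $(X_t,C_{t^+})$. So Lemma~\ref{lem:step}(a) carries the claim to $C_{t+1}=C_{t^+}$.

After a given value of $C_s$, every continuation open to the coordinator is a pair of policies $\sigma$ from stage $s$, with expected remaining cost $L_s(\Pi_s,\sigma)$. The greedy pair $\sigma^*_{s,\Pi_s}$ is one of these continuations. Theorem~\ref{thm:main} now gives the result. \qed

\section{Proof of Theorem \ref{thm:erasure}}\label{app:erasure}

Let $X\sim\pi$ and $M=\gamma(X)$. Then
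\[
P\big(X=x,\ O=(m,\phi)\big)=q(m)\prod_{i=1}^2\pi^i(x^i)\,\ind[\gamma^i(x^i)=m^i].
\]
The outcome $O=(m,x)$ occurs exactly when $X=x$, $\gamma(x)=m$, and an exchange is requested and succeeds. Hence $O$ has law $P(\cdot\mid\pi,\gamma)$, and given $O=o$ we have $X\sim\eta(\pi,\gamma,o)$. This replaces Lemma~\ref{lem:step}(b).

Plans are defined as before, and the control step is unchanged. Equation \eqref{eq:Jm} becomes
\[
J_t(x,a)=\rho(x)\max m+\E\,J_{t^+}\big(x,(b^1(O),b^2(O))\big),
\]
where the expectation is over the erasure. So \eqref{eq:splitm} holds with $\rho(X)$ in place of $\rho$. Its conditional expectations equal $L_{t^+}(\eta(\pi,\gamma,o),\sigma_o)$. By induction they are at least $V_{t^+}(\eta(\pi,\gamma,o))$, with equality for the greedy continuation. Thus $L_t(\pi,\sigma)$ is at least the bracket in \eqref{eq:Ve}, and the greedy policies attain the minimum of that bracket. \qed

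\section{Proof of Theorem \ref{thm:con}}\label{app:con}

Add the penalty $\ell$ to the cost of each communication stage. The resulting objective equals \eqref{eq:cost} for feasible strategies and $+\infty$ for all others. It therefore suffices to prove Theorem~\ref{thm:main} for this objective.

Give $J_s$, $L_s$ and the greedy policies the current counters $r$ as an extra argument. Every expectation involved is a finite sum with positive weights and terms in $(-\infty,+\infty]$, and the proof of Lemma~\ref{lem:avg} is valid for such sums. Run the induction for all $(\pi,r)$ at once.

At a control stage, $r$ is a constant. So \eqref{eq:splitc} and \eqref{eq:key} hold with $r$ carried along. At a communication stage, both $\ell(r,z)$ and $h(r,z)$ are constants given $O=o=(m,z)$. By Lemma~\ref{lem:step}(b), the conditional expectation in \eqref{eq:splitm} becomes
\[
\ell(r,z)+L_{t^+}\big(\eta(\pi,\gamma,z),h(r,z),\sigma_o\big)\ \ge\ \ell(r,z)+V_{t^+}\big(\eta(\pi,\gamma,z),h(r,z)\big).
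\]
At both kinds of stage the cost is thus at least the corresponding bracket in Theorem~\ref{thm:con}, with equality for the greedy continuation. Choosing a minimizing prescription completes the induction. \qed

\end{document}
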